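# A Worst-Case $L_2$ Bound for Succinct Matrix Approximation below the Limit of Independent Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D$ be an $m\times n$ matrix, $m\ge n$, with entries at most $c$ in absolute value. Liu, Yan, Shi and Chen round each entry, independently and without bias, to $0$ or $\pm c$. On some inputs the $L_2$ error of this method is asymptotic to $\frac c2(\sqrt m+\sqrt n)$, so no analysis of it can give less. We keep the distribution of every entry but couple the entries. For every input, the error is then at most $\frac c2\sqrt{m+1.7n+O(\ln(2m/\delta))}$ with probability at least $1-\delta$. The method makes one pass over the rows, uses polynomially many arithmetic operations and stores $O(n^3)$ numbers. If each row must be output before the next is read, we show that the best worst-case error is $\frac c2\sqrt{m+\Theta(n)}$, for fixed $\delta$ and large $n$.

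**Keywords:** Balanced Sampling, Matrix Approximation, Dependent Rounding, Random Matrix, $L_2$ Norm.

## 1 Introduction

Iterative algorithms for low rank approximation and related data mining tasks spend most of their time multiplying one data matrix by vectors. These products become cheap when the matrix is replaced by one with entries in $\{0,\pm c\}$, since only additions and a final scaling remain. The price is a reconstruction error, which we measure in the $L_2$ (spectral) norm.

Achlioptas and McSherry (2001) [1] studied entrywise sampling and quantization for this purpose, and Arora et al. (2006) [4] gave a sampling method with an elementary analysis. Liu et al. (2008) [19] merged sampling and quantization. For $D\in\mathbb R^{m\times n}$ and $c\ge\max|d_{ij}|$, they draw independently

$$\tilde d_{ij}=\begin{cases}c\cdot\operatorname{sgn}(d_{ij})&\text{with probability }|d_{ij}|/c,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

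Their main theorem states that, for $\epsilon>0$ and $t\in(0,1)$,

$$P(\|D-\widetilde D\|_2\le\epsilon)\ge1-e^{-2[(1-t)^4\epsilon^2/c^2-(2+1/t)(m+n)]}.\tag{2}$$

This is informative only when $\epsilon>4c\sqrt{m+n}$.

Much more is now known about independent entries. Let $V$ and $U$ be the largest column sum and the largest row sum of the variances in (1). Bandeira and van Handel (2016) [5] and Latała et al. (2018) [18] bound the error by $(1+o(1))(\sqrt V+\sqrt U)$ plus a logarithmic term. The leading term is at most $\frac c2(\sqrt m+\sqrt n)$. Brailovskaya and van Handel [9] sharpened the remainder for symmetrically distributed entries, and Webb and Lynch-Davies [24] obtained sharp thresholds for independent isotropic subgaussian rows. Meller [22] determined the mean norm up to a constant for entries with regular moments.

This line of work cannot lower the worst-case leading term. If every $d_{ij}$ equals $c/2$, the error is $c/2$ times a random sign matrix. At a fixed aspect ratio its norm is asymptotic to $\frac c2(\sqrt m+\sqrt n)$, by Yin et al. (1988) [25].

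There are also constructions that do not use independence. The signings of Marcus et al. (2015) [21] guarantee the norm $\sqrt{m-1}+\sqrt{n-1}$ for a complete bipartite graph, which is the same threshold. Approximate Hadamard matrices [3] go below it, but they address the special input $|d_{ij}|=c/2$. The unbiased rounding of Doerr et al. (2006) [13] accepts any input, but it controls partial row and column sums. We know of no earlier method that stays a constant factor below the threshold on all inputs.

The objective of this paper is such a method. For $m\ge n$, it keeps the law (1) of each entry and, up to a logarithmic term, replaces

$$(\sqrt m+\sqrt n)^2=m+2\sqrt{mn}+n\qquad\text{by}\qquad m+1.7n .$$

The term $m$ is unavoidable, and the cross term $\sqrt{mn}$ disappears. For large square matrices the worst-case error falls from $c\sqrt n$ to less than $0.83c\sqrt n$. The method costs more time and memory than independent sampling.

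## 2 Method and Analysis

Throughout, $m\ge n$, $c>0$ and $c\ge\max|d_{ij}|$. Arithmetic on real numbers is exact. Write $B=\widetilde D-D$ and

$$v_{ij}=|d_{ij}|(c-|d_{ij}|),\qquad V_j=\sum_iv_{ij},\qquad V=\max_jV_j,\qquad U=\max_i\sum_jv_{ij}.$$

Then $V\le c^2m/4$ and $U\le c^2n/4$. Every method with marginals (1) has $\mathbb E\|B\|_2^2\ge V$, because $V_j$ is the mean squared length of column $j$ of $B$.

### 2.1 Sampling Method and Its Bound

Let $\sigma_{ij}=1$ if $d_{ij}\ge0$ and $\sigma_{ij}=-1$ otherwise, and put $p_{ij}=2d_{ij}/c-\sigma_{ij}\in[-1,1]$. We choose signs $z_{ij}$ and output $\tilde d_{ij}=\frac c2(\sigma_{ij}+z_{ij})$. The law (1) is equivalent to $\mathbb Ez_{ij}=p_{ij}$. With $\xi_{ij}=z_{ij}-p_{ij}$ we have $B=\frac c2(\xi_{ij})$.

**The walk.** The input is a point $p\in[-1,1]^m$ and vectors $a_1,\dots,a_m$. Start from $x=p$, and call an index $i$ *live* if $|x_i|<1$. Let $f\ne0$ be supported on live indices. A *move along* $f$ replaces $x$ by $x+\gamma f$. Here $\gamma$ is one of the two endpoints of $\{\gamma:x+\gamma f\in[-1,1]^m\}$, chosen at random so that $\mathbb E\gamma=0$. Each move fixes at least one more coordinate at $\pm1$.

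1. Read the indices one at a time. Whenever the vectors of the live indices read so far satisfy a nontrivial relation $\sum_if_ia_i=0$, move along $f$.
2. After all indices have been read, repeat the following until none is live. Call the smallest live index $q$ the *pivot*. Among the $f$ supported on live indices with $f_q=1$, move along the one that minimizes $\|\sum_if_ia_i\|_2$.

The output $z$ is the final $x$. Step 1 is the linear algebra step of Beck and Fiala [8], in the unbiased and sequential form used in survey sampling [12, 11]. Step 2 is the Gram–Schmidt walk of Bansal et al. [6].

**Balanced sampling.** Put the columns in a uniformly random order and renumber them accordingly. For $j=1,\dots,n$, *stage* $j$ obtains $(z_{ij})_{i\le m}$ by running the walk, with fresh randomness, on $(p_{ij})_{i\le m}$ and the vectors

$$a_{ij}=(\xi_{i1},\dots,\xi_{i,j-1},-2p_{ij})^T\in\mathbb R^j,\qquad i=1,\dots,m.\tag{3}$$

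The stages form a pipeline, in which a row passes to stage $j+1$ as soon as its $j$th sign is fixed. Stage $j$ never holds more than $j+1$ rows. When the input ends, Step 2 is run for stages $1,\dots,n$ in turn. Thus $D$ is read once, row by row, and $O(n^3)$ numbers are stored. Rows may be output late and out of order. There are at most $mn$ moves, each costing $O(n^3)$ operations.

**Theorem 1.** *Let $m\ge n$, and let $\widetilde D$ be produced by balanced sampling. Then each entry has the law (1), and the following hold.*

*(i) For every $\epsilon>0$,*
$$P(\|D-\widetilde D\|_2\le\epsilon)\ge1-9m\,e^{-[\epsilon^2/c^2-(m+2.23n)/4]}.$$

*(ii) There is an absolute constant $C$ such that, for $\delta\in(0,1)$ and $\ell=C\ln(2m/\delta)$, with probability at least $1-\delta$,*
$$\|B^TB-\operatorname{diag}(V_1,\dots,V_n)\|_2\le0.85\,c\sqrt{(n+\ell)(U+c^2\ell)}.\tag{4}$$
*On this event,*
$$\|D-\widetilde D\|_2\le\frac c2\sqrt{m+1.7n+5\ell}.\tag{5}$$

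*(iii) Inequality (2) holds for all $\epsilon>0$ and $t\in(0,1)$.*

Part (ii) has the better leading constant, but our value of $C$ is very large. Part (i) is useful at moderate sizes. For $m=n=1000$ it gives an error below $28.7c$ with probability at least $0.99$, whereas $\frac c2(\sqrt m+\sqrt n)>31.6c$. Part (iii) shows that the guarantee of [19] is retained even in the far tail.

### 2.2 Motivation and Analysis

We say that a random vector $y$ *has proxy* $\tau$ if $\mathbb Ee^{\langle\theta,y\rangle}\le e^{\tau\|\theta\|_2^2/2}$ for all $\theta$. This implies $\mathbb Ey=0$ and $\mathbb Eyy^T\preceq\tau I$. The sharp constant in the first lemma is due to Harshaw et al. [15]. We include a proof for the version used here.

**Lemma 1.** *If $\|a_i\|_2^2\le\tau$ for all $i$, then the output of the walk satisfies $\mathbb Ez=p$, and $\sum_i(z_i-p_i)a_i$ has proxy $\tau$.*

*Proof.* There are at most $m$ moves, each of conditional mean zero, so $\mathbb Ez=p$. Step 1 does not change $\sum_ix_ia_i$. Condition on its outcome, and number the moves of Step 2 by $k=1,2,\dots$.

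Let $\Pi_k$ project onto the orthogonal complement of the span of the live non-pivot vectors before move $k$, and let $\Pi_0=0$. These spans shrink, so the differences $\Pi_k-\Pi_{k-1}$ are mutually orthogonal projections. Move $k$, with pivot $q$, adds $\gamma_k\Pi_ka_q$ to $\sum_ix_ia_i$.

Fix $\theta$, and consider a maximal run of moves $k_0<k\le k_1$ with the same pivot $q$. We have $\Pi_{k_0}a_q=0$, since either $k_0=0$ or $q$ was live and not the pivot at move $k_0$. For $k_0\le k\le k_1$ put

$$\alpha_k=\langle\theta,\Pi_ka_q\rangle,\qquad\Lambda_k=\sum_{k_0<l\le k}|\alpha_l-\alpha_{l-1}|.$$

Both vanish at $k_0$, and for $k>k_0$ both are known before move $k$. Also $|\alpha_k|\le\Lambda_k$. By orthogonality and the Cauchy–Schwarz inequality,

$$\Lambda_{k_1}^2\le\tau\|(\Pi_{k_1}-\Pi_{k_0})\theta\|_2^2 .$$

Let $\psi(\chi,\alpha)=\ln(\cosh\alpha+\chi\sinh\alpha)-\alpha\chi$ for $|\chi|\le1$. This is the cumulant function of a sign with mean $\chi$, after centering. Hence $0\le\partial_\alpha^2\psi\le1$ and $|\partial_\alpha\psi|\le|\alpha|$, which gives

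$$\psi(\chi,\alpha_k)-\psi(\chi,\alpha_{k-1})\le(\Lambda_k^2-\Lambda_{k-1}^2)/2 .$$

Let $\chi_k=\chi_{k-1}+\gamma_k$ be the value of $x_q$ after move $k$. The quantity

$$e^{\alpha_k\gamma_k+\psi(\chi_k,\alpha_k)}=e^{-\alpha_k\chi_{k-1}}(\cosh\alpha_k+\chi_k\sinh\alpha_k)$$

has conditional mean $e^{\psi(\chi_{k-1},\alpha_k)}$. Therefore

$$\exp\Big(\sum_{k_0<l\le k}\alpha_l\gamma_l+\psi(\chi_k,\alpha_k)-\Lambda_k^2/2\Big)$$

is a supermartingale during the run, with initial value $1$. At the end of the run $\chi_{k_1}=\pm1$, where $\psi$ vanishes. So, conditionally on the first $k_0$ moves,

$$\mathbb E\exp\Big(\sum_{k_0<l\le k_1}\alpha_l\gamma_l-\frac\tau2\|(\Pi_{k_1}-\Pi_{k_0})\theta\|_2^2\Big)\le1 .$$

Combine these inequalities over the successive runs by the tower property. The squared norms add up to at most $\|\theta\|_2^2$, and the lemma follows. □

The next estimate is a form of the inequality of Hsu et al. [16].

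**Lemma 2.** *Let $g$ have proxy $\tau>0$, let $A\succeq0$ be nonzero, and let $0<\beta<1$ and $y\ge0$. Then*
$$P\Big(g^TAg>\tau\Big(\frac{\operatorname{tr}A}{1-\beta}+y\Big)\Big)\le\exp\Big(-\frac{\beta y}{2\|A\|_2}\Big).$$

*Proof.* Let $\lambda=\beta/(2\tau\|A\|_2)$, and let $G$ be an independent standard Gaussian vector. Then

$$\mathbb Ee^{\lambda g^TAg}=\mathbb Ee^{\sqrt{2\lambda}\langle A^{1/2}G,g\rangle}\le\det(I-2\lambda\tau A)^{-1/2}\le e^{\lambda\tau\operatorname{tr}A/(1-\beta)}.$$

Apply Markov's inequality. □

We now track the largest eigenvalue of a symmetric matrix as a row and a column are appended. We use the barrier potential of Batson et al. [7],

$$\Phi(M,w)=\operatorname{tr}(wI-M)^{-1},\qquad w>\lambda_{\max}(M),$$

with random shifts as in Srivastava and Vershynin [23]. For the empty matrix, $\Phi=0$ and $\lambda_{\max}=-\infty$. From now on, $\eta=10^{-5}$.

**Lemma 3.** *There are absolute constants $h\ge1$ and $\kappa>0$ with the following property. Let $\eta n\ge h$, $0\le t\le1$, $s\ge0.59$ and $0\le\phi\le1.1$. Suppose that a fixed symmetric matrix $M$ and a number $w$ satisfy*
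$$w\ge\lambda_{\max}(M)+h,\qquad\Phi(M,w)\le\phi,\qquad w\ge n(s+t\phi+7\eta).$$
*Let the vector $(g^T,a)^T$ have proxy $\tau=n(t+2\eta)$, and put $M'=\begin{pmatrix}M&g\\g^T&a\end{pmatrix}$. Then there is $\Delta=\Delta(g,a)\ge0$ such that $w+\Delta>\lambda_{\max}(M')$ and*
$$\Phi(M',w+\Delta)\le\Phi(M,w)+\frac1{ns},\qquad\mathbb Ee^{\kappa(\Delta-t/s-8\eta)}\le1 .$$

*Proof.* Put $R_x=((w+x)I-M)^{-1}$. Let $\Delta_1$ and $\Delta_2$ be the least $x\ge0$ that satisfy, respectively,

$$w+x-a-g^TR_xg\ge ns,\tag{6}$$
$$g^TR_x^2g\le ns(\operatorname{tr}R_0-\operatorname{tr}R_x)=ns\,x\operatorname{tr}(R_0R_x).\tag{7}$$

If $M$ is empty, the terms containing $g$ vanish and $\Delta_2=0$. Both conditions persist as $x$ grows, so both hold at $\Delta=\max(\Delta_1,\Delta_2)$. By (6) the Schur complement in $(w+\Delta)I-M'$ is positive, so this matrix is positive definite. Block inversion, (6) and (7) give

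$$\Phi(M',w+\Delta)=\operatorname{tr}R_\Delta+\frac{1+g^TR_\Delta^2g}{w+\Delta-a-g^TR_\Delta g}\le\operatorname{tr}R_0+\frac1{ns}.$$

It remains to estimate $\Delta$. Note that $\tau\le1.01n$. If $\Delta_1>x$, then either $a>x+\eta n$ or

$$g^TR_xg>n(t\phi+6\eta)\ge\tau\Big(\frac\phi{1-\eta}+\eta\Big).$$

The first event has probability at most $e^{-(x+\eta n)^2/(2\tau)}\le e^{-\eta^2(h+x)/2}$. For the second, use Lemma 2 with $\beta=y=\eta$, together with $\operatorname{tr}R_x\le\phi$ and $\|R_x\|_2\le1/(h+x)$. We get

$$P(\Delta_1>x)\le2e^{-\eta^2(h+x)/2}.\tag{8}$$

If $\Delta_2>x$, then $g^TAg>nsx\ge\tau x/2$, where $A=R_x^2/\operatorname{tr}(R_0R_x)$ has trace at most $1$. For $x\ge4$, Lemma 2 with $\beta=1/2$ and $y=x/2-2$ gives

$$P(\Delta_2>x)\le2e^{-x/8}.\tag{9}$$

For $x<4$ this is trivial.

Suppose that $0<\Delta_2\le\eta h$. At $x=\Delta_2$ equality holds in (7), and $R_0/(1+\eta)\preceq R_x\preceq R_0$. These matrices commute, so

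$$\Delta_2\le(1+\eta)\frac{g^TR_0^2g}{ns\operatorname{tr}R_0^2}.$$

The right side has mean at most $(1+\eta)(t+2\eta)/s\le t/s+6\eta$. By (8) and (9), we can fix an absolute $h$ so large that $\mathbb E\Delta_1+\mathbb E[\Delta_2\mathbf 1_{\{\Delta_2>\eta h\}}]\le\eta$. Then $\mathbb E\Delta\le t/s+7\eta$.

Finally, $P(\Delta>x)\le4e^{-\eta^2x/2}$. For a small enough absolute $\kappa$, therefore,

$$\mathbb Ee^{\kappa\Delta}\le1+\kappa\mathbb E\Delta+\kappa^2\mathbb E[\Delta^2e^{\kappa\Delta}]\le1+\kappa(t/s+8\eta)\le e^{\kappa(t/s+8\eta)}.\qquad\square$$

We can now prove the random matrix bound that the method needs. Part (a) uses a spherical average and a change of measure, in the spirit of [14, 26]. In part (b), the device of paying for extra barrier shifts by the decrease of the potential goes back to Chafaï and Tikhomirov [10]; see also [24].

**Theorem 2.** *Let $S$ be a symmetric random $n\times n$ matrix and $(\mathcal F_j)$ a filtration. Suppose that $y_j=(S_{1j},\dots,S_{jj})^T$ is $\mathcal F_j$-measurable and has proxy $\tau_j$ conditionally on $\mathcal F_{j-1}$. Let $\rho>0$ be fixed.*

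*(a) If all $\tau_j\le\rho^2$, then for $u>0$, with probability at least $1-2e^{-u}$,*
$$\|S\|_2\le\tfrac83\rho\sqrt{n\ln2+\tfrac12\ln n+u}\le\tfrac83\rho\sqrt{n+u}.$$

*(b) If all $\tau_j\le\rho^2(j/n+\eta)$, then for $u\ge1$, with probability at least $1-2e^{-u}$,*
$$\|S\|_2\le1.699\,\rho\sqrt{n+C_0u},$$
*where $C_0$ is an absolute constant.*

*Proof.* The hypotheses also hold for $-S$. It therefore suffices to bound $\lambda_{\max}(S)$ with failure probability $e^{-u}$.

(a) For $n=1$ this follows from the Chernoff bound, so let $n\ge2$. For a unit vector $x$ put $T_x=xx^T-I/(4n)$, so that $\|T_x\|_F\le1$. We can write $\operatorname{tr}(ST_x)=\sum_j\langle\theta_j,y_j\rangle$ with deterministic $\theta_j$ satisfying $\sum_j\|\theta_j\|_2^2\le2\|T_x\|_F^2$. Hence $\mathbb Ee^{\lambda\operatorname{tr}(ST_x)}\le e^{\lambda^2\rho^2}$.

Let $\mu$ be the uniform probability measure on the sphere, and fix $\lambda>0$. By Markov's inequality, with probability at least $1-e^{-u}$,

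$$\ln\int e^{\lambda\operatorname{tr}(ST_x)}d\mu(x)\le\lambda^2\rho^2+u.\tag{10}$$

Fix such an $S$ and a top unit eigenvector $v$. Let $x_\perp$ be the component of $x$ orthogonal to $v$, and let $\nu$ be the image of $\mu$ under

$$x\mapsto\tfrac12x_\perp+\operatorname{sgn}\langle x,v\rangle\sqrt{1-\|x_\perp\|_2^2/4}\;v .$$

By symmetry $\int xx^Td\nu=\frac34vv^T+\frac1{4n}I$, so $\int\operatorname{tr}(ST_x)\,d\nu=\frac34\lambda_{\max}(S)$.

Under $\mu$, the variable $r=\|x_\perp\|_2^2$ has density proportional to $r^{(n-3)/2}(1-r)^{-1/2}$. The map divides $r$ by $4$ and preserves the direction of $x_\perp$ and the sign of $\langle x,v\rangle$. So $d\nu/d\mu\le2^{n-1}(1-4r)^{-1/2}$ on $\{r<1/4\}$. Under $\nu$, the variable $1-4r$ has the law $\mathrm{Beta}(\frac12,\frac{n-1}2)$. Writing $\Psi$ for the digamma function, we obtain

$$\int\ln\frac{d\nu}{d\mu}\,d\nu\le(n-1)\ln2+\tfrac12\big(\Psi(\tfrac n2)-\Psi(\tfrac12)\big)\le n\ln2+\tfrac12\ln n=:N,$$

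because $\Psi(n/2)\le\ln(n/2)$ and $-\Psi(1/2)<\ln8$. By Jensen's inequality, the left side of (10) is at least $\frac34\lambda\,\lambda_{\max}(S)-N$. The choice $\lambda=\sqrt{N+u}/\rho$ and the bound $N\le n$ prove (a).

(b) Scale so that $\rho^2=n$. Let $n_0\ge h/\eta$ be a large absolute constant. If $n<n_0$ or $u>n$, then $n\le n_0u$, and (a) with $2\rho^2$ in place of $\rho^2$ gives the claim for a suitable $C_0$. So assume $n\ge n_0$ and $u\le n$.

Put $J=\int_0^{1.1}e^{-y^2/2}dy=0.9132\ldots$. For $t\in[0,1]$ define $\phi(t)$, $s(t)$ and $W(t)$ by

$$\int_0^{\phi(t)}e^{-y^2/2}dy=tJ,\qquad s(t)=e^{-\phi(t)^2/2}/J,\qquad W(t)=s(t)+t\phi(t).$$

Then $\phi'=1/s$, $s'=-\phi$ and $W'=t/s$. Thus $s$ decreases, while $\phi'$ and $W'$ increase. Moreover $\phi(0)=0$, $\phi(1)=1.1$ and $0.59<s(1)<0.5981$, so $W(1)<1.6981$.

Set $t_j=j/n$ and $b_j=nW(t_j)+7\eta n+8\eta j$. By monotonicity of the derivatives,

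$$\phi(t_j)-\phi(t_{j-1})\ge\frac1{ns(t_{j-1})},\qquad b_j-b_{j-1}\ge\frac{t_{j-1}}{s(t_{j-1})}+8\eta.\tag{11}$$

Let $S_j$ be the leading $j\times j$ block of $S$. Starting from $w_0=b_0$, we construct $\mathcal F_j$-measurable barriers with

$$w_j\ge b_j,\qquad w_j\ge\lambda_{\max}(S_j)+h,\qquad\Phi(S_j,w_j)\le\phi(t_j).\tag{12}$$

Suppose that (12) holds for $j-1$. Since $\tau_j\le j+\eta n\le n(t_{j-1}+2\eta)$, Lemma 3 applies conditionally on $\mathcal F_{j-1}$, with parameters $t_{j-1}$, $s(t_{j-1})$ and $\phi(t_{j-1})$. It gives a shift $\Delta_j$. Define

$$\bar w_j=\max(w_{j-1}+\Delta_j,b_j),\qquad w_j=\max(\bar w_j,\lambda_{\max}(S_j)+h),\qquad\omega_j=w_j-\bar w_j .$$

If $\omega_j>0$, the top eigenvalue alone gives $-\partial_w\Phi(S_j,w)\ge h^{-2}$ on $[\bar w_j,w_j]$. With Lemma 3 and (11), this yields

$$\Phi(S_j,w_j)\le\Phi(S_{j-1},w_{j-1})+\phi(t_j)-\phi(t_{j-1})-\omega_j/h^2 .$$

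So (12) holds for $j$. Summing over $j$ and using $\Phi\ge0$ also gives $\sum_j\omega_j\le1.1h^2$.

Put $Y_j=\Delta_j-(b_j-b_{j-1})$. Then $w_j-b_j=(w_{j-1}-b_{j-1}+Y_j)_++\omega_j$, and therefore

$$w_n\le b_n+1.1h^2+\max_{0\le k\le n}\sum_{k<j\le n}Y_j .$$

By Lemma 3 and (11), $\mathbb E[e^{\kappa Y_j}\mid\mathcal F_{j-1}]\le1$. By Markov's inequality and a union bound, the maximum exceeds $(u+\ln n)/\kappa$ with probability at most $e^{-u}$. Since $b_n<1.6983n$ and $n_0$ is large, outside this event

$$\lambda_{\max}(S)\le1.699n+u/\kappa\le1.699\sqrt{n(n+C_0u)} .$$

The last step uses $u\le n$ and a large enough $C_0$. □

We can now explain the choice (3). Under independent sampling of the constant matrix $c/2$, two columns of $(\xi_{ij})$ have an inner product of order $\sqrt m$. These inner products produce the term $2\sqrt{mn}$. Once the first $j-1$ columns are fixed, however, their inner products with column $j$ form a weighted sum of $m$ vectors of length $O(\sqrt j)$. By Lemma 1, the walk keeps each coordinate of this sum of order $\sqrt j$, whatever the value of $m$.

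The last coordinate of (3) treats the diagonal in the same way. Indeed, $z_{ij}^2=1$ gives

$$\xi_{ij}^2=(1-p_{ij}^2)-2p_{ij}\xi_{ij},\qquad\text{where }1-p_{ij}^2=4v_{ij}/c^2.\tag{13}$$

Hence the matrix

$$S=\frac4{c^2}\big(B^TB-\operatorname{diag}(V_1,\dots,V_n)\big)\quad\text{has}\quad y_j=\sum_{i=1}^m\xi_{ij}a_{ij},\tag{14}$$

and $\|B\|_2^2\le\frac{c^2}4(m+\|S\|_2)$.

Let $\mathcal F_j$ be generated by the column order and by all random choices of stages $1,\dots,j$. No stage depends on a later one. So the vectors $a_{ij}$, and the order in which stage $j$ receives them, are $\mathcal F_{j-1}$-measurable. Lemma 1 therefore applies conditionally on $\mathcal F_{j-1}$. In particular $\mathbb E[\xi_{ij}\mid\mathcal F_{j-1}]=0$, which gives (1).

We always have $\|a_{ij}\|_2^2\le4n$. The last lemma gives better bounds with high probability.

**Lemma 4.** *Let $L>0$ and $\bar U=4U/c^2$.*

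*(a) With probability at least $1-me^{-L}$, all $\|a_{ij}\|_2^2\le n+3+2L$.*

*(b) With probability at least $1-mne^{-L}$, all $\|a_{ij}\|_2^2\le(1+\eta)\bar Uj/n+C_1L+4$, where $C_1$ is an absolute constant.*

*Proof.* The last coordinate contributes at most $4$ to $\|a_{ij}\|_2^2$. By (13) and Hoeffding's lemma,

$$\mathbb E[e^{(\xi_{il}^2-1)/2}\mid\mathcal F_{l-1}]=e^{-p_{il}^2/2}\,\mathbb E[e^{-p_{il}\xi_{il}}\mid\mathcal F_{l-1}]\le1 .$$

Hence $P(\sum_{l<n}\xi_{il}^2>n-1+2L)\le e^{-L}$. A union bound over $i$ gives (a).

For (b), fix an absolute $\lambda>0$ with $(e^{4\lambda}-1)/4\le(1+\eta)\lambda$. Since $0\le\xi_{il}^2\le4$, convexity gives

$$\mathbb E[e^{\lambda\xi_{il}^2}\mid\mathcal F_{l-1}]\le1+(1+\eta)\lambda(1-p_{il}^2).$$

The right side depends only on the column order, and the first $j-1$ columns form a uniformly random subset. By Maclaurin's inequality,

$$\mathbb E\exp\Big(\lambda\sum_{l<j}\xi_{il}^2\Big)\le\big(1+(1+\eta)\lambda\bar U/n\big)^{j-1}\le e^{(1+\eta)\lambda\bar Uj/n}.$$

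Markov's inequality and a union bound over $i$ and $j$ give (b), with $C_1=1/\lambda$. □

**Proof of Theorem 1.** Given deterministic numbers $\tau_j$, replace $y_j$ in (14) by zero whenever $\max_i\|a_{ij}\|_2^2>\tau_j$. This condition is $\mathcal F_{j-1}$-measurable. By Lemma 1, the resulting symmetric matrix satisfies the hypothesis of Theorem 2. It equals $S$ unless one of the thresholds is exceeded.

(i) Put $L=\epsilon^2/c^2-(m+2.23n)/4-1$. The claim is void unless $L>\ln(3m)$. Apply Lemma 4(a), and Theorem 2(a) with $\rho^2=n+3+2L$ and $u=L-\frac12\ln n$. The total failure probability is at most $(m+2\sqrt n)e^{-L}\le9me^{-L-1}$. Outside the failure event, the arithmetic–geometric mean inequality gives

$$\|S\|_2\le\tfrac83\sqrt{\ln2}\,\sqrt{(n+3+2L)(n+L/\ln2)}\le2.23n+4+4L .$$

Hence $\|B\|_2^2\le\frac{c^2}4(m+2.23n+4+4L)=\epsilon^2$.

(ii) Take $L=\ln(2mn/\delta)$, $u=\ln(4/\delta)$ and $\rho^2=(1+\eta)\bar U+(C_1L+4)/\eta$. On the event of Lemma 4(b), all $\|a_{ij}\|_2^2\le\rho^2(j/n+\eta)$. By Theorem 2(b), with probability at least $1-\delta$,

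$$\frac{c^2}4\|S\|_2\le\frac{1.699\,c^2}4\,\rho\sqrt{n+C_0u}.$$

For a large enough $C$ we have $C_0u\le\ell$ and $\rho^2\le4(1+\eta)(U+c^2\ell)/c^2$. Since $1.699\sqrt{1+\eta}<1.7$, this proves (4). As $U\le c^2n/4$, the right side of (4) is at most

$$\frac{c^2}4\cdot1.7\sqrt{(n+\ell)(n+4\ell)}\le\frac{c^2}4(1.7n+5\ell),$$

and (5) follows.

(iii) Put $X=\epsilon^2/c^2$. Since $t(1-t)^4<1/12$, inequality (2) is void unless $X>12(m+n)\ge24n$. Apply Theorem 2(a) with $\rho^2=4n$ and $u=3X$. Except with probability $2e^{-3X}\le e^{-2X}$,

$$\|S\|_2\le\tfrac{16}3\sqrt{n(n+3X)}\le2X .$$

Then $\|B\|_2^2\le\frac{c^2}4(m+2X)\le\epsilon^2$. Finally, $e^{-2X}$ is smaller than the failure probability in (2). □

### 2.3 Sampling without Delay

Call a method *online* if it is given $m$, $n$ and $c$ and must output each row before reading the next. The input is fixed in advance. In this model the cross term can still be removed, and an excess of order $n$ is necessary.

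**Theorem 3.** *(a) There is an online method with marginals (1) such that, for every input and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|D-\widetilde D\|_2\le\frac c2\sqrt{m+20n+10\ln(2/\delta)} .$$
*It uses $O(n\ln2m)$ operations per entry and stores $O(n^2\ln2m)$ numbers.*

*(b) For every randomized online method with outputs in $c\mathbb Z$, biased or not, there is an input with entries in $[0,c]$ such that*
$$P\Big(\|D-\widetilde D\|_2\le\frac c2\sqrt{m-1+n/5}\Big)\le0.93^n .$$

*Proof.* (a) We use Theorem 1 of Aden-Ali [2]. His algorithm signs any fixed sequence of vectors in the unit ball of $\mathbb R^d$ online, with $O(d)$ operations per vector and $O(d)$ memory. Each signed prefix sum is a sum of three possibly dependent standard Gaussian vectors, so it has proxy $9$ by Hölder's inequality. The earlier theorem of Kulkarni et al. [17] would also serve, with a larger constant and without the efficiency. We multiply all signs of a run by one independent uniform sign, so that each has mean zero.

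We replace the walk in each stage by bitwise rounding, as in [20, 13]. Put $\tau=4n$, $K=\lceil\log_4m\rceil$ and $\Gamma_k=[-1,1]\cap(-1+2^{1-k}\mathbb Z)$, so that $\Gamma_0=\{\pm1\}$. The stage keeps $K$ independent copies of the signing algorithm.

When $(p_i,a_i)$ arrives, round $p_i$ independently and without bias to a neighbouring point of $\Gamma_K$. Then do the following for $k=K,\dots,1$. If the current value is not in $\Gamma_{k-1}$, feed $a_i/\sqrt\tau$ to copy $k$ and add $2^{1-k}$ times the sign it returns. The final value $z_i$ is a sign with mean $p_i$.

By Hoeffding's lemma, the contribution of the first rounding to $\sum_i(z_i-p_i)a_i$ has proxy $4^{-K}m\tau\le\tau$. Conditionally on that rounding and on the copies above $k$, the input of copy $k$ is a fixed sequence. Its contribution therefore has conditional proxy $9\cdot4^{1-k}\tau$. The whole sum has proxy $13\tau=52n$.

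The identity (14) still holds, so Theorem 2(a) applies with $\rho^2=52n$ and $u=\ln(2/\delta)$. It gives $\|S\|_2\le\frac83\sqrt{52n(n+u)}\le20n+10u$.

(b) Scale so that $c=2$. Let the first $m-1$ rows consist of ones, and let the last row $d$ be uniform on $[0,2]^n$. Let $B_0$ be the error in the first $m-1$ rows. It is independent of $d$, and its entries are odd integers. Hence $T=(m-1+n/5)I-B_0^TB_0$ has trace at most $n^2/5$.

Let $\xi\in2\mathbb Z^n-d$ be the error in the last row. The event in (b) implies $\xi\xi^T\preceq T$. In that case $T\succeq0$, and $\xi$ lies in the image of the unit ball under $T^{1/2}$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, and $\det T\le(n/5)^n$. So this ellipsoid has volume at most $(2\pi e/5)^{n/2}$.

Given $B_0$, the expected number of points of $2\mathbb Z^n-d$ in the ellipsoid is its volume divided by $2^n$. The event therefore has probability at most $(\pi e/10)^{n/2}<0.93^n$. By averaging, the same bound holds for some fixed $d$. □

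## 3 Discussion

The worst-case error $\frac c2(\sqrt m+\sqrt n)$ of the method in [19] comes from independence. Balanced sampling has the same alphabet, signs and expected number of nonzero entries, but it makes the error columns nearly orthogonal. By (4), its squared error exceeds $V$, a lower bound on the mean for every method with marginals (1), by a term that grows only logarithmically with $m$.

Applied to fractional parts, (5) also shows that every real $m\times n$ matrix with $m\ge n$ lies within $L_2$ distance $\frac12\sqrt{m+1.7n+O(\ln2m)}$ of an integer matrix. The matrix with all entries $1/2$ is at distance at least $\frac12\sqrt m$.

The gain has limits. Apart from logarithmic terms, (4) gives the squared error $V+0.85c\sqrt{nU}$, against $V+2\sqrt{UV}+U$ for independent sampling. Our bound is smaller when $V\ge c^2n/5$, which covers the worst-case inputs. When $V$ is much smaller than $c^2n$, the bound for independent sampling can be the better one.

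The lower bound in Theorem 3 does not apply to methods that hold rows back, such as that of Theorem 1. We do not claim that $1.7$ is optimal, and the best coefficient of $n$ remains open with or without delay.
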